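# Nearly optimal volume computation from optimization oracles: down-monotone bodies, and general bodies at high accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $n^{o(1)}$, the number of calls to a linear optimization oracle needed to approximate the volume of a down-monotone convex body in $\mathbb R^n$ within relative error $\varepsilon$. For $\varepsilon$ at least inverse polynomial in $n$, the answer is $n^2/\varepsilon^2$. The same upper bound holds for arbitrary convex bodies after a preprocessing whose cost is polynomial and independent of $\varepsilon$. It is therefore optimal for them too, once $\varepsilon$ is a small enough inverse polynomial. The known approach, which simulates membership tests, takes about $n^4/\varepsilon^2$ calls. Our algorithm anneals through smoothed distance functions of the body, and samples from each with an accelerated random walk that uses only projections.

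## 1 Introduction

Many polytopes have too many vertices and facets to list, while linear functions are easy to maximize over them. Minkowski sums, resultant polytopes and matching polytopes are examples. Such a body $K\subset\mathbb R^n$ is naturally given by an *optimization oracle* $OPT_K$, which returns a maximizer of a given linear function. We ask how many calls are needed to compute an *$\varepsilon$-estimate* of its volume, meaning a number that lies in $(1\pm\varepsilon)\operatorname{vol}K$ with probability at least $3/4$.

Emiris, Fisikopoulos and Gärtner [10] simulate a separation oracle with $O^*(n)$ optimization calls and run a standard volume algorithm on top; $O^*$ hides logarithmic factors. With the algorithms of [8, 13] this takes $O^*(n^{4.5}+n^4/\varepsilon^2)$ calls. Progress on rounding [17] affects only the first term. The nearly quadratic lower bound of [20] concerns membership queries.

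Throughout, $\delta>0$ and $c\ge1$ are arbitrary constants, $n$ is large, and
$$n^{-c}\le\varepsilon\le 1/2 .$$
Our algorithms use polynomially many operations on real numbers. A body $K\subset\mathbb R^n_{\ge0}$ is *down-monotone* if $0\le y\le x\in K$ implies $y\in K$.

**Theorem 1** *An $\varepsilon$-estimate of the volume of a down-monotone convex body can be computed with $O(n^{2+\delta}/\varepsilon^2)$ calls to $OPT_K$.*

**Theorem 2** *Let $K$ be any convex body, given with an inscribed ball of radius $r$ and an enclosing ball of radius $R$. An $\varepsilon$-estimate of its volume can be computed with*
$$O(n^{2+\delta}/\varepsilon^2)+\operatorname{poly}(n,\log(R/r))$$
*calls to $OPT_K$. The degree of the polynomial does not depend on $\varepsilon,\delta,c$.*

**Theorem 3** *Every randomized algorithm for $\varepsilon$-estimates needs $\Omega(n^{2-\delta}/\varepsilon^2)$ calls to $OPT_K$, even for down-monotone polytopes with polynomially many vertices and polynomial $R/r$.*

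For general bodies with polynomial $R/r$, the bounds match when $\varepsilon\le n^{-c_0}$, for an absolute constant $c_0$. We do not determine the complexity for general bodies at constant $\varepsilon$, where the preprocessing dominates.

The starting observation is that $O^*(n)$ calls buy not only a membership test but a projection onto $K$. We smooth $K$ at the scales $t=1,\frac12,\frac14,\dots$ Passing scale $t$ needs only $O^*(nt/\varepsilon^2)$ samples (Sects. 2 and 5), and we produce each sample with $n^{o(1)}/t$ projections (Sects. 3 and 4). So every scale costs $n^{1+o(1)}/\varepsilon^2$ projections.

The sampler must combine a square-root dependence on the condition number with a subpolynomial dependence on $n$. The first is achieved in [5], with a factor $n^{1/4}$. The second is achieved in [19], for condition number 2 and constant error. As far as we recall that work, it is also the source of the strategy of Sect. 3, where means are produced with Gaussian error by a recursion over measure-preserving flows. We give an independent proof, because acceleration needs the additional property (F2) below. Picard iteration for Hamiltonian sampling is used in [6], and the squared distance was used for volume computation in [2]. The lower bound adapts the independent bumps of [11].

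**Applications.** Theorem 1 covers polymatroids and the packing polytopes of combinatorial optimization. For example, an $\varepsilon$-estimate for the matching polytope of a graph with $n$ edges takes $O(n^{2+\delta}/\varepsilon^2)$ weighted matching computations. Minkowski sums preserve down-monotonicity, and their maximizers are sums of maximizers. This gives:

**Proposition 4** *An $\varepsilon$-estimate of the volume of a full-dimensional sum of $m$ down-monotone polytopes can be computed with $O(n^{2+\delta}/\varepsilon^2)$ calls to the oracle of each summand.*

Theorem 2 applies to arbitrary Minkowski sums and to the resultant polytopes of [10], taken in their affine hulls.

## 2 Oracles and smoothing

**Notation.** Constants may depend on $\delta$ and $c$. A quantity is *negligible* if it can be made at most $n^{-C}$, for any prescribed $C$, by adjusting constants. We write $|\cdot|$ for the Euclidean norm of vectors and tensors, and $\|\cdot\|$ for the $L^2$ norm. The standard Gaussian measure is $\gamma$, and $\omega,\xi,g$ denote standard Gaussian vectors. We set $U_r(x)=\mathbb E\,U(x+r\omega)$. The uniform average over $K$ is $\mathbb E_K$.

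A *copy of $z$ with noise $r$* is a vector $z+r\xi$. Its noise can be increased by *padding* with an independent Gaussian. One copy with noise $r$ can also be *split* into independent copies with noises $r_i$, provided $\sum r_i^{-2}\le r^{-2}$. To do so, repeat it and add a Gaussian with covariance $(\operatorname{diag}(r_i^2)-r^2\mathbf 1\mathbf 1^T)\otimes I\succeq0$. Neither operation requires knowing $z$.

**Projections.** Suppose that $K$ and a box $C$ both lie between centered balls of radii $n^{-O(1)}$ and $n^{O(1)}$. Let $h_K,h_C$ be their support functions, and let $\bar x$ be the projection of $x$ onto $K\cap C$. Then $x-\bar x$ is the $u$-part of a maximizer of
$$u\cdot x-h_K(u-v)-h_C(v)-|u|^2/2 .$$
This function is concave, and strongly concave in $u$. One call to $OPT_K$ gives its value and a supergradient. Hence, for $|x|\le n^{O(1)}$, the cutting-plane method [21] finds $\bar x$ up to a negligible error with $O(n\log n)$ calls. Taking $C\supseteq K$ gives projections onto $K$.

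We treat projections as exact. This is harmless: each step below is a bounded-depth composition of $n^{O(1)}$-Lipschitz maps, and its analysis tolerates negligible $L^2$ errors. All query points have norm $n^{O(1)}$ with probability $1-o(1)$, and we abort otherwise.

**Smoothing.** Put $M=\log^3n$. Call $K$ *prepared* if
$$0\in K,\qquad \mathbb E_K\,xx^T\preceq I,\qquad \gamma(MK)\ge1-e^{-\log^2n}.$$
Let $d(x)=\operatorname{dist}(x,K)$ and define
$$f^t=\frac{d^2}{2t^2},\qquad V^t(x)=\mathbb E f^t(x+t\omega),\qquad k=k(t)=ntM .$$
The function $f^t$ is convex. Its gradient is $t^{-2}$-Lipschitz and costs one projection. For a potential $W$ put $Z(W)=\int e^{-W}$.

**Lemma 5** *Let $K$ be prepared and $n^{-O(1)}\le t\le1$. Then $\mathbb E_KV^t$ and $\mathbb E_KV^{2t}$ are $O(k)$. Suppose further that $W\ge d^2/(8t^2)$ and $\mathbb E_KW=O(k)$, and let $\pi\propto e^{-W}$. Then*
$$\Big|\log\frac{Z(W)}{\operatorname{vol}K}\Big|,\quad \mathrm{KL}(\mathrm{Unif}_K\,\Vert\,\pi),\quad \mathbb E_\pi W,\quad \mathbb E_\pi V^t,\quad\mathbb E_\pi V^{2t}$$
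*are all $O(k)$.*

*Proof.* Cauchy–Schwarz gives $\Pr[\omega+z\in A]\ge\gamma(A)^2e^{-|z|^2}$. Therefore
$$\Pr[x+r\omega\in(1+rM)K]\ge\Pr[\omega+(x-\bar x)/r\in MK]\ge\gamma(MK)^2e^{-d(x)^2/r^2}.$$
Integrating over $x$, we get for each constant $\beta>0$
$$\log\int e^{-\beta d^2/t^2}\le\log\operatorname{vol}K+O(k).\tag{1}$$
Jensen's inequality gives $\log Z(W)\ge\log\operatorname{vol}K-\mathbb E_KW$. Together with (1), this bounds the first two quantities. It also bounds the third, since $\frac12\mathbb E_\pi W\le\log Z(W/2)-\log Z(W)$.

Call a probability density $p$ *close* if $p\le e^{O(k)-\beta d^2/t^2}/\operatorname{vol}K$ for a constant $\beta>0$. Both $\mathrm{Unif}_K$ and $\pi$ are close. The entropy of a close density is at least $\log\operatorname{vol}K-O(k)+\beta\,\mathbb E_pd^2/t^2$. By Gibbs' inequality and (1), it is at most $\log\operatorname{vol}K+O(k)+\frac\beta2\mathbb E_pd^2/t^2$. So $\mathbb E_pd^2/t^2=O(k)$.

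It remains to show that adding noise $r\le2t$ preserves closeness. For $y\notin K$, $e=\nabla d(y)$ and $\lambda\ge0$ we have
$$d(y+r\omega)^2\ge2\lambda\,(d(y)+r\,e\cdot\omega)-\lambda^2 .$$
The choice $\lambda=d(y)/(1+8\beta)$ gives $\mathbb E\,e^{-\beta d(y+r\omega)^2/t^2}\le e^{-\beta d(y)^2/((1+8\beta)t^2)}$. For $y\in K$ this bound is trivial. ∎

## 3 Computing smoothed gradients

The gradient of $V^t$ is a Gaussian average, which is too costly to compute accurately. Instead we compute it with a large error whose law is almost exactly Gaussian. Such an error can be absorbed into later Gaussian averages.

We first need smoothness in time along stationary flows. Let $\mu\propto e^{-W}$ be a log-concave probability measure, and put $\nabla^*u=u\cdot\nabla W-\operatorname{div}u$. For a skew-symmetric matrix field $B$, the operator $\mathcal A\varphi=\nabla^*(B\nabla\varphi)$ differentiates along a vector field whose flow $Y_t$ preserves $\mu$. We start the flow at $Y_0\sim\mu$.

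For $\sigma\le1$, call a matrix field $B$ *$(\kappa,\sigma)$-regular* if $|\nabla^j(Bv)|\le C_j\kappa\sigma^{-j}|v|$ for all $j\ge0$ and all constant vectors $v$. If $B$ has operator norm at most $\kappa$, then $B_r$ is $(\kappa,\sigma)$-regular for $r\ge\sigma$. This is Bessel's inequality for Hermite polynomials.

**Lemma 6** *Let $\nabla^2W$ be $(1,1)$-regular and let $B$ be $(\kappa,\sigma)$-regular. Let $\varphi$ be vector-valued, with $\|\nabla^j\varphi\|\le C_j\sigma^{-j}A$ for all $j\ge0$. Then the $\ell$-th derivative of $t\mapsto\varphi(Y_t)$ has $L^2$ norm $O_\ell((\kappa/\sigma^2)^\ell A)$.*

*Proof.* Put $\|u\|_{(m)}=\sum_{j\le m}\sigma^j\|\nabla^ju\|$. By Leibniz' rule, multiplication by $B$ has norm $O(\kappa)$ for each of these norms, and multiplication by $\nabla^2W$ has norm $O(1)$. Also $\|\nabla u\|_{(m)}\le\sigma^{-1}\|u\|_{(m+1)}$.

Integration by parts gives $\|\nabla^*u\|^2\le\|\nabla u\|^2+\mathbb E\,u^T\nabla^2W\,u$. Moreover $\partial_i\nabla^*u=\nabla^*\partial_iu+(\nabla^2W\,u)_i$. By induction on $m$, $\|\nabla^*u\|_{(m)}=O(\sigma^{-1})\|u\|_{(m+1)}$. Hence $\|\mathcal A\varphi\|_{(m)}=O(\kappa/\sigma^2)\|\varphi\|_{(m+2)}$, and we iterate. ∎

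Let $U$ be convex with $a$-Lipschitz gradient, $0<a\le1$. A *$(q,\theta)$-factory* receives a copy of an unknown point $z$ with noise $a^\theta$, and an independent standard Gaussian *seed* $g$. Using further randomness and $O(a^{-\theta q})$ evaluations of $\nabla U$, it returns a vector $R$. With $m=\nabla U_1(z)$ and $H=\nabla^2U_1(z)$, we require:

- **(F1)** The law of $R$ is within Wasserstein-2 distance $O(a^q\sqrt n)$ of $N(m,I)$.
- **(F2)** $\|w\cdot(R-m-g)\|=O\big(\sqrt{a\,w^THw}+a^q\sqrt n\,|w|\big)$ for every vector $w$.
- **(F3)** For fixed seed and randomness, $R$ is an $O(a)$-Lipschitz function of the copy.

The constants depend only on $q$ and $\theta$. Property (F2) says that, in directions where $U$ is flat, the error is just the seed.

**Proposition 7** *A $(q,\theta)$-factory exists for all $q\in\{1,\frac32,2,\dots\}$ and all $\theta>0$.*

*Proof.* For $q=1$, pad the copy to $z+\omega$ and return $g+\nabla U(z+\omega)$. The Gaussian Poincaré inequality and $(\nabla^2U)^2\preceq a\nabla^2U$ give (F1) and (F2). This procedure serves for every $q$ when $a$ is bounded below, so we assume that $a$ is small.

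Suppose the claim holds for $q$ and all $\theta$. By padding, it suffices to treat $\theta\le1/(6q)$. Put $\ell=2q+2$. Choose $0<\nu\le\theta/(4\ell+6)$ such that $q(1+\nu)^j=q+\frac12$ for an integer $j$. We turn a $(q',\theta)$-factory into a $((1+\nu)q',\theta)$-factory, whenever $q'\ge q$ and $(1+\nu)q'\le q+\frac12$. Doing this $j$ times completes the induction. Put $\sigma=a^\nu$ and $s=\sqrt{1-\sigma^2}$.

*An exact flow.* For $\alpha^2+\beta^2<1$ define a function of $(\omega,w)\sim\gamma\otimes\gamma$ by
$$\Phi(\alpha,\beta)=\nabla U_{\sqrt{1-\alpha^2-\beta^2}}(z+\alpha\omega+\beta w)-m ,$$
and let
$$\Gamma(\omega)=\sqrt2\int_0^s\nabla^2U_{\sqrt{1-\alpha^2}}(z+\alpha\omega)\,d\alpha .$$
The heat equation shows that $\nabla^*$, applied to the rows of the integrand, equals $\partial_\alpha\Phi(\alpha,0)$. Hence $\nabla^*\Gamma=\sqrt2\,\Phi(s,0)$. So the skew field $B=\begin{pmatrix}0&\Gamma\\-\Gamma&0\end{pmatrix}$ generates the flow
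$$\dot\omega=-\Gamma(\omega)w,\qquad\dot w=\sqrt2\,\big(\nabla U_\sigma(X)-m\big),\qquad X=z+s\omega ,$$
which preserves $\gamma\otimes\gamma$. In particular,
$$\frac{w_0}{\sqrt2}+\int_0^1\nabla U_\sigma(X_t)\,dt=m+\frac{w_1}{\sqrt2}\sim N(m,I/2).\tag{2}$$

*Discretizing the flow.* The field $B$ is $(2a,\sigma)$-regular. Let $t_1,\dots,t_\ell$ be the Gauss–Legendre nodes in $[0,1]$, with weights $c_j>0$ summing to 1. By Lemma 6 for the identity map, polynomial interpolation at these nodes approximates the velocity with $L^2$ error $O((a/\sigma^2)^\ell\sqrt n)=O(a^{q+1}\sqrt n)$.

Next, $\Gamma(\omega)w=\sqrt2\int_0^s\partial_\beta\Phi(\alpha,0)\,d\alpha$. Expand $\nabla U(z+\cdot)-m$, which has norm at most $a\sqrt n$, in Hermite polynomials. The part of degree $j$ contributes to $\Phi$ a homogeneous polynomial in $(\alpha,\beta)$. Its norm, also for complex arguments, is $(|\alpha|^2+|\beta|^2)^{j/2}$ times the norm of that part. So $\Phi$ extends to an $L^2$-valued holomorphic function on the unit ball of $\mathbb C^2$, bounded by $a\sqrt n$.

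By Cauchy's estimates, the derivatives of $\Phi$ of order $j$ are $O(\sigma^{-2j}a\sqrt n)$ where $\alpha^2+\beta^2\le1-\sigma^2/2$. Use finite differences in $\beta$ and quadrature in $\alpha$, both with mesh $\sigma^3$ and of large constant order. This gives
$$\Big\|\Gamma(\omega)w-\sum_ld_l\,\Phi(\alpha_l,\beta_l)\Big\|=O(a^{q+1}\sqrt n).$$
There are $O(\sigma^{-3})$ terms, $\sum|d_l|=O(\sigma^{-3})$, $\sum d_l=0$, and all smoothing radii are at least $\sigma/2$. By stationarity, the bound holds at every time.

The states at the nodes therefore satisfy, up to $O(a^{q+1}\sqrt n)$, a fixed-point system with Lipschitz constant $O(a\sigma^{-3})\le\sqrt a$. We apply $\ell$ Picard iterations, starting from the initial state. They approximate each $X_{t_j}$ within $O(a^{q+1}\sqrt n)$ by a nested expression of depth $\ell$. Every subexpression has the form
$$E=\kappa_1X_0+\kappa_2w_0+\kappa_3z+\sum_le_l\nabla U_{r_l}(E_l),\tag{3}$$
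with $\kappa_i=O(1)$, $r_l\in[\sigma/2,1]$, $O(\sigma^{-3})$ terms and $\sum|e_l|=O(\sigma^{-3})$. The outermost expression has $\kappa_3=0$.

*Copies of the expressions.* We split the input into $X_0$, which is a copy of $z$ with noise $s$, and one copy of $z$ with noise $\sigma^3$ for each of the $O(\sigma^{-3\ell})$ subexpressions. This is possible because $\sigma^{-3\ell-6}\le a^{-\theta}$. We condition on $X_0$ and $w_0$.

Put $b=a^{3\theta}$. To evaluate a term $\nabla U_r(E_l)$, apply a $(q,\nu)$-factory with a fresh seed to $x\mapsto U(rx)/(rb)$, with parameter $a/b$, and multiply the result by $b$. A copy of $E_l$ with noise $\sigma^2/2$ suffices as input. The result is a copy of $\nabla U_r(E_l)$ with noise $b$, up to an $L^2$ error $O(b(a/b)^q\sqrt n)$. It is $O(a/\sigma)$-Lipschitz in its input.

Summing as in (3) gives a copy of $E$ with noise $O(\sigma^{-3}b+|\kappa_3|\sigma^3)$. This is below $\sigma^2/2$, so the recursion can continue. For the outermost expression it is below $a^{2\theta}$. Errors and perturbations from deeper levels are multiplied by $O(a\sigma^{-4})<1$.

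We thus obtain conditionally independent copies of the $X_{t_j}$ with noise $a^{2\theta}$, up to $L^2$ error $O((a/b)^q\sqrt n)=O(a^{q-1/2}\sqrt n)$. They are $O(1)$-Lipschitz in the input, and they cost $O(\sigma^{-3\ell}a^{-\nu q})=O(a^{-\theta})$ evaluations.

*The output.* Draw $w_0,g_1,\dots,g_\ell$ as independent standard Gaussians conditioned on
$$\frac{w_0}{\sqrt2}+\sum_j\frac{g_j}{\sqrt{2\ell}}=g .$$
Since $g$ is standard Gaussian, they are unconditionally independent and standard.

Apply the $(q',\theta)$-factory with seed $g_j$ to $x\mapsto c_j\sqrt{2\ell}\,U(\sigma x)/\sigma$, at the point $X_{t_j}/\sigma$. Its parameter is $a_1=\sqrt{2\ell}\,a\sigma$. Our copy of $X_{t_j}$ is precise enough, as $a^{2\theta}\le\sigma a_1^\theta$. Call the result $R_j$, and return
$$R=\frac{w_0}{\sqrt2}+\sum_j\frac{R_j}{\sqrt{2\ell}} .$$

The cost is $O(a^{-\theta}+a_1^{-\theta q'})$, as required. Each $R_j$ is $O(a)$-Lipschitz in the copy of $X_{t_j}$, which gives (F3). For the same reason, replacing these copies by exact ones changes $R$ by only $O(a^{q+1/2}\sqrt n)$. We make this replacement.

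Given $X_0$ and $w_0$, the vector $R$ is now within $O(a_1^{q'}\sqrt n)$ of a Gaussian with mean $w_0/\sqrt2+\sum c_j\nabla U_\sigma(X_{t_j})$ and covariance $I/2$. With (2) and the interpolation bound, this proves (F1).

For (F2), write $m_j=c_j\sqrt{2\ell}\,\nabla U_\sigma(X_{t_j})$. Then
$$R-m-g=\sum_j\frac{R_j-m_j-g_j}{\sqrt{2\ell}}+\sum_jc_j\big(\nabla U_\sigma(X_{t_j})-m\big).$$
Bound the first sum by (F2) for the given factory, and the second by the Gaussian Poincaré inequality. In both cases use $\mathbb E\nabla^2U_\sigma(X_{t_j})=H$, which holds because $X_{t_j}\sim N(z,s^2I)$. ∎

For the rest of this section and the next, let $\rho=n^{\delta/6}$ and
$$V=U^1_{r_1}+U^2_{r_2},\qquad r_i\in[1,2],\qquad U^i\text{ convex with 3-Lipschitz gradient}.$$

**Corollary 8** *From a copy of $z$ with noise $1/\rho$ and a seed $g$, one can compute with $O(\rho)$ gradient evaluations a vector*
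$$R=\nabla V(z)+\rho G+e ,$$
*where $G$ is standard Gaussian, $\|e\|$ is negligible, and*
$$\|w\cdot(G-g)\|=O\Big(\rho^{-1}\sqrt{w^T\nabla^2V(z)\,w}\Big)+\text{negligible}\cdot|w| .$$
*The vector $R$ is $O(1)$-Lipschitz in the copy.*

*Proof.* Split the copy in two. Apply $(q,1/q)$-factories to $x\mapsto\sqrt2\,U^i(r_ix)/(\rho r_i)$, with $a=9/\rho$, a large constant $q$, and seeds satisfying $(g_1+g_2)/\sqrt2=g$. Return $\rho(R_1+R_2)/\sqrt2$. The coupling in (F1) defines $G$. ∎

## 4 Computing random points

Let $\pi\propto e^{-V}$ have Poincaré constant at most $1/\lambda$, where $n^{-O(1)}\le\lambda\le1$. Put $h=\rho^{-3}$ and $\tau=h^3$. Let $\pi^\tau$ be the law of $x+\sqrt\tau\,\xi$ for $x\sim\pi$.

**Proposition 9** *There is a randomized procedure using $O(n^\delta/\sqrt\lambda)$ evaluations of $\nabla U^1,\nabla U^2$ with the following property. It maps every measure with density $\psi\ge0$ relative to $\pi^\tau$ to a measure whose total variation distance from $(\int\psi\,d\pi^\tau)\,\pi^{\tau/4}$ is a negligible multiple of $\|\psi\|_{L^2(\pi^\tau)}$.*

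We define an ideal chain, bound its mixing time, and then implement it. Fresh noise in the momentum would act as friction and destroy acceleration. We avoid this by drawing the seeds of Corollary 8 from the momentum itself.

**The ideal chain.** The state is $(x,p)$, with target $\mu=\pi\otimes\gamma$. Fix an interpolatory quadrature rule on $[0,h]$ with a large constant number of nodes $s_j$ and weights $c_j$, so that $\sum|c_j|=O(h)$. Fix $\zeta=n^{-C}\le h\sqrt\lambda$, and put $\kappa^2=1-\zeta^2-\rho^2\sum c_j^2$. A step $S$ is the following.

1. Put $p_1=(p+\xi)/\sqrt2$ and $p_2=(p-\xi)/\sqrt2$.
2. Follow the Hamiltonian flow of $V$ from $(x,p_1)$ for time $h$. Call the position path $x_s$ and the final state $(x',p_1')$.
3. Draw independent standard Gaussians $g_0,g_j$ conditioned on $\kappa g_0-\rho\sum c_jg_j=\sqrt{1-\zeta^2}\,p_2$. Let $G_j$ be the Gaussian of Corollary 8 for the point $x_{s_j}$ and the seed $g_j$. Put
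$$G=\kappa g_0-\rho\sum c_jG_j+\zeta\xi',\qquad p'=(p_1'+G)/\sqrt2 .$$
4. Put $y'=x'+\sqrt\tau\,\xi''$. Draw $x''$ from the density proportional to $e^{-V(x'')-|x''-y'|^2/(2\tau)}$, and move to $(x'',p')$.

Step 4 is the proximal sampler of [16]. Its Markov operator $P$ is self-adjoint and satisfies $0\preceq P\preceq I$.

Under $\mu$, and given $(x,p_1)$, both $p_2$ and $G$ are standard Gaussian. Hence $S$ preserves $\mu$. Under the same conditioning,
$$\|w\cdot(G-p_2)\|=O\Big(\sum_j|c_j|\sqrt{w^T\nabla^2V(x_{s_j})\,w}+\zeta|w|\Big).\tag{4}$$

Let $\Pi$ resample the momentum. Our chain is $T=(1-b)S+b\Pi$, with $b=h\sqrt\lambda$.

**Lemma 10** *There is a constant $\eta>0$ such that $\|(I-T^*)F\|\ge\eta^2b\,\|F\|$ for all $F\in L^2(\mu)$ of mean zero.*

The test function in the proof comes from hypocoercivity theory [3, 9].

*Proof.* Suppose that $\|F\|=1$ and $\|(I-T^*)F\|<\eta^2b$. Pairing with $F$ gives $\|F-\Pi F\|\le\eta$ and $\langle F,(I-S)F\rangle\le2\eta^2b$. Consequently $\|(I-S^*)F\|\le4\eta b$.

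Since $S$ ends with step 4, we have $\|PF\|\ge\langle F,SF\rangle\ge1-2\eta^2b$. Hence $\langle F,(I-P)F\rangle\le4\eta^2b$. The same bound holds for $\Pi F$, because $P$ commutes with $\Pi$.

Put $u=P\Pi F$, a function of $x$ of mean zero. Then $\|F-u\|\le3\eta$. Also $u(x)=\mathbb E\,\tilde u(x+\sqrt\tau\xi)$, where $\tilde u(y)=\mathbb E[\Pi F\mid y]$. So
$$\|\nabla u\|^2\le\tau^{-1}\,\mathbb E\operatorname{Var}(\tilde u\mid x)=\tau^{-1}\langle\Pi F,(P-P^2)\Pi F\rangle\le4\eta^2/h^2 .$$

Let $L=\Delta-\nabla V\cdot\nabla$. Choose $\varphi\in C_c^\infty$ with $\|L\varphi-u\|\le\eta$, which is possible by density [7]. Put $v=\nabla\varphi$. Bochner's formula and the Poincaré inequality give
$$\|\nabla v\|^2+\mathbb E\,v^T\nabla^2V\,v=\|L\varphi\|^2\le4,\qquad\|v\|\le2/\sqrt\lambda .$$
For $\Psi=p\cdot v(x)$ we obtain
$$|\langle F,(S-I)\Psi\rangle|\le4\eta b\,\|v\|\le8\eta h.\tag{5}$$

On the other hand, $\sqrt2\,(\Psi(x'',p')-\Psi(x,p))=I_1+I_2+I_3$, where
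$$I_1=p_1'\cdot v(x')-p_1\cdot v(x),\qquad I_2=G\cdot v(x')-p_2\cdot v(x),\qquad I_3=\sqrt2\,p'\cdot(v(x'')-v(x')).$$

The vector $p'$ is standard Gaussian and independent of $(x',x'')$. Given $y'$, the points $x',x''$ are independent samples of a measure with Poincaré constant at most $\tau$. Thus $\|I_3\|=O(\sqrt\tau)=O(h^{3/2})$.

The term $I_2$ has mean zero given $(x,p_1)$. By stationarity, $\|v(x_s)-v(x_{s'})\|\le h\|\nabla v\|$ for $s,s'\in[0,h]$. Apply (4) with $w=v(x')$, and replace $v(x')$ by $v(x_{s_j})$ in the $j$-th summand. This gives $\|I_2\|=O(h)$.

Let $\mathcal A$ generate the Hamiltonian flow. Then $\mathcal A\Psi=p^T\nabla^2\varphi\,p-\nabla V\cdot v$, so $\Pi\mathcal A\Psi=L\varphi$ and $\|\mathcal A\Psi\|=O(1)$. The term $I_1$ is the integral of $\mathcal A\Psi$ along the path. Hence $\|I_1\|=O(h)$. Since $\|u(x_s)-u(x)\|\le h\|\nabla u\|\le2\eta$, we also get
$$\mathbb E[u(x)I_1]=h\langle u,L\varphi\rangle+O(\eta h)=h(1-O(\eta)).$$

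Altogether $\sqrt2\,\langle F,(S-I)\Psi\rangle=h(1-O(\eta)-O(\sqrt h))$. For small $\eta$ this contradicts (5). ∎

As in [4], we average over time. Let $\bar T=N^{-1}\sum_{j<N}T^j$, with $N=\lceil4/(\eta^2b)\rceil$. Then $(I-T^*)\bar T^*$ has norm at most $2/N$. By Lemma 10, $\bar T$ has norm at most $1/2$ on functions of mean zero. So $O(\log n)$ applications of $\bar T$ reduce the $L^2$ distance from $\mu$ by a negligible factor. They take $O(\rho^3\lambda^{-1/2}\log n)$ steps.

**Implementation.** We store $(y,p)$, where $y$ is the last point produced in step 4, and we never compute $x$. We first analyze one step in the stationary case $(y,p)\sim\pi^\tau\otimes\gamma$.

An *expression* is a known vector plus a sum $\sum e_l\nabla V(E_l)$, where the $E_l$ are expressions and $\sum|e_l|=O(h^2)$. Suppose that an expression has bounded depth. Applying Corollary 8 recursively, with fresh seeds, gives a copy of it with noise $O(\rho h^2)\le1/\rho$, up to negligible $L^2$ error. The cost is $O(\rho)$ evaluations per term.

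We claim that $x'$ and the $x_{s_j}$ are negligibly close in $L^2$ to expressions of bounded depth with $O(\rho)$ terms in total.

To see this, generate the ideal $x$ as follows. Draw $x^0$ from the conditional law given $y$. For $i=1,\dots,J$, draw a known Gaussian $\xi_i$, solve
$$z_s=y+(x^{i-1}-y)\cos s+\sqrt\tau\,\xi_i\sin s-\tau\int_0^s\sin(s-r)\,\nabla V(z_r)\,dr,$$
and put $x^i=z_{\pi/2}$. This is the Hamiltonian flow of the conditional law, in the variable $(z-y)/\sqrt\tau$. So $x=x^J$ has that law. The path in step 2 satisfies
$$x_s=x+sp_1-\int_0^s(s-r)\,\nabla V(x_r)\,dr .$$

Lemma 6 applies to both flows, with $B$ constant, $\sigma=1$ and $\varphi=\nabla V$. For the first flow we apply it given $y$ and then average. Since $\mathbb E_\pi|\nabla V|^2=\mathbb E_\pi\Delta V=O(n)$, every fixed time derivative of the integrand $\nabla V$ has norm $O(\sqrt n)$.

The quadrature rule of step 3 therefore has negligible error. So has piecewise polynomial interpolation on $n^\theta$ pieces, for any constant $\theta>0$ and a large enough constant degree.

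We solve the discretized equations by Picard iteration, starting with $y$ as an approximation of $x^0$. Each iteration contracts errors by $O(h^2)$. Each round $i$ multiplies the error in $x^{i-1}$ by $O(\tau)$, because $\cos(\pi/2)=0$. So a bounded number of rounds and iterations makes all errors negligible. We fix this depth first, then $\theta$ so that there are $O(\rho)$ terms, and then the degree. This proves the claim.

Since $\rho h^2=o(\sqrt\tau)$, we obtain $y'$ by padding a copy of $x'$. For the momentum, we feed copies of the $x_{s_j}$ and the seeds $g_j$ to Corollary 8, obtain $R_j$, and set
$$\sqrt2\,p'=p_1-\sum c_jR_j+\kappa g_0+\zeta\xi' .$$

The real and ideal values of $(y',p')$ differ by a vector of negligible $L^2$ norm, which we make much smaller than $\zeta$. This vector does not depend on the last padding or on $\xi'$. Hence the real and ideal transition probabilities are negligibly close in total variation, on average over the stationary law. A step costs $O(\rho^2)$ evaluations.

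*Proof of Proposition 9.* Take the input as $y$, and draw $p\sim\gamma$. Run the chain as above, and finish with one step $S$ whose output is padded only to noise $\sqrt\tau/2$. The ideal chain never increases the $L^2$ norm of a density. By Cauchy–Schwarz, each real step therefore adds an error that is a negligible multiple of $\|\psi\|$. The total cost is $O(\rho^5\lambda^{-1/2}\log n)$. ∎

## 5 Computing the volume

Let $K$ be prepared. We pass through the *levels* $t=1,\frac12,\dots,t_*$, stopping when $k(t_*)$ drops below a small constant times $\varepsilon$. At level $t$ we use the potentials
$$W_\theta=(1-\theta)V^{2t}+\theta V^t+\tfrac12x^TQ_\theta x,\qquad0\le\theta\le1,\qquad0\preceq Q_\theta\preceq I .$$
At the first level, $V^{2t}$ is replaced by $|x|^2/2$. The matrix $Q_\theta$ starts at 0 and is continuous across levels. It is affine on each of $s\le k+1$ equal *segments* of a level.

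Parametrize a segment by $u\in[0,1]$, with measures $\pi_u$. Let $D$ be the difference between its last and first potentials. Then
$$\frac{d}{du}\log Z=-\mathbb E_uD,\qquad J:=\mathbb E_0D-\mathbb E_1D=\int_0^1\operatorname{Var}_uD\,du .$$
The number $J$ is the sum of the two KL divergences between $\pi_0$ and $\pi_1$.

Call the schedule *good* if, at every level:

- **(G1)** $\operatorname{tr}Q_\theta=O(k)$;
- **(G2)** all the measures have covariance $\preceq O(1)\,I$;
- **(G3)** the numbers $J$ of the $s$ segments sum to $O(k/s)$.

Jensen's inequality gives $W_\theta\ge d^2/(8t^2)$. So under (G1), Lemma 5 applies to every $W_\theta$.

We need two variance bounds for $\pi\propto e^{-W_\theta}$. First, $\sqrt{V^t}$ is convex, so $\nabla^2V^t\succeq\nabla V^t(\nabla V^t)^T/(2V^t)$. The Brascamp–Lieb inequality and Lemma 5 then give
$$\operatorname{Var}V^t=O(k/\theta),\qquad\operatorname{Var}V^{2t}=O(k/(1-\theta)).\tag{6}$$
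The second bound is used only for $t<1$.

Second, every quadratic form $q=\frac12x^TBx$ satisfies
$$t^4|B|^2=O\big(t^2\,\mathbb E|Bx|^2\big),\qquad t^2\,\mathbb E|Bx|^2=O(\operatorname{Var}q).\tag{7}$$
Indeed, $\nabla^2W_\theta\preceq O(t^{-2})I$, so the Cramér–Rao inequality gives $\operatorname{Cov}\pi\succeq\Omega(t^2)I$ and the first bound. For the second, put $L=\Delta-\nabla W_\theta\cdot\nabla$. Then $\mathbb E|Bx|^2\le\sqrt{\operatorname{Var}q}\,\|Lq\|$, and Bochner's formula gives $\|Lq\|^2\le|B|^2+O(t^{-2})\,\mathbb E|Bx|^2$.

**Proposition 11** *Given a good schedule, $O^*(n^{1+\delta}/\varepsilon^2)$ projections suffice to estimate $\log\operatorname{vol}K$ within $\varepsilon/4$, with probability $9/10$. The algorithm also returns a copy, with noise at most $t_*$, of a point whose law is within total variation $1/100$ of uniform on $K$.*

*Proof.* The first potential is Gaussian. By Lemma 5, the last has $\log Z$ within $\varepsilon/8$ of $\log\operatorname{vol}K$, and its measure is close to uniform. So we must estimate $\int_0^1\mathbb E_uD\,du$, summed over all segments.

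On each segment put $N=\lceil\Lambda k/(s\varepsilon^2)\rceil$, where $\Lambda$ is a large constant times $\log^2n$. We take measurements at $u_j=(j+\upsilon)/N$ for $0\le j<N$, with $\upsilon$ uniform in $[\frac14,\frac34]$. We add $O(\log n)$ further points, so that the first point is negligible, the last is 1, and each is at most twice its predecessor.

The measure at the first point is negligibly close to $\pi_0$ in total variation. For consecutive points $u<u'$,
$$\log\Big\|\frac{d\pi_u}{d\pi_{u'}}\Big\|^2_{L^2(\pi_{u'})}=\log\frac{Z(2u-u')\,Z(u')}{Z(u)^2}\le\frac JN=O(1).$$
Adding Gaussian noise to both measures does not increase this quantity.

At each point we apply Proposition 9, in the coordinates $x/t$, to the previous output after padding it. When $t$ is halved, no padding is needed. Klartag's theorem [15] bounds the Poincaré constant of a log-concave measure by $O(\log n)$ times the operator norm of its covariance. By (G2) we may take $\lambda=\Omega(t^2/\log n)$.

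A level thus makes $O^*(nt/\varepsilon^2+1)$ calls, each costing $O^*(n^\delta/t)$ projections. As $1/t_*=O^*(n/\varepsilon)$, the total cost is as stated.

By induction, every output is negligibly close in law to a copy of a point $x\sim\pi_u$. Now restrict the law of an input to any event determined by earlier outputs. Up to negligible mass, its density still has bounded $L^2$ norm. So by Proposition 9, the new output is independent of that event up to a negligible additive error. Measurements truncated at a large power of $n$ therefore have negligible covariances, and their means and variances are as in the ideal case.

Write $D=(V^t-V^{2t})/s+q$ with $q=\frac12x^TBx$. At the first level, the term $V^{2t}$ is included in $q$. From a copy $y$ of $x$ with noise $r\le t$, we form an unbiased estimate of $D(x)$ as follows.

- For $V^t$ and $V^{2t}$, pad $y$ and evaluate $f^t$ and $f^{2t}$. Since $t^2|\nabla f^t|^2=2f^t$, the conditional variances are at most $2V^t(x)$ and $2V^{2t}(x)$.
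- For $q$, use $q(y)-r^2\operatorname{tr}B/2$. Its conditional variance is $r^2|Bx|^2+r^4|B|^2/2$, whose mean is $O(\operatorname{Var}q)$ by (7).

By (6), a measurement has variance
$$O\Big(\operatorname{Var}_uD+\frac{k}{s^2\theta(1-\theta)}\Big).$$

We average the $N$ measurements of each segment. Since $\mathbb E_uD$ is monotone, the bias given $\upsilon$ is at most $J/N$. By (G3), one level contributes bias $O(\varepsilon^2/\Lambda)$. Averaged over $\upsilon$, it contributes variance
$$O\Big(\frac{\sum J}{N}+\frac{k\log n}{sN}\Big)=O\Big(\frac{\varepsilon^2\log n}{\Lambda}\Big).$$
There are $O(\log n)$ levels, and Chebyshev's inequality finishes the proof. ∎

By Sect. 2, Proposition 11 takes $O^*(n^{2+\delta}/\varepsilon^2)$ oracle calls. Decreasing $\delta$ absorbs the logarithms. It remains to prepare the body and to find a good schedule.

**Proof of Theorem 1.** Replace $K$ by the union of its reflections in the coordinate hyperplanes. This body is convex, has $2^n$ times the volume, and inherits the oracle. After $n$ calls we can scale the coordinates so that $\pm e_i\in K\subseteq[-1,1]^n$.

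For a positive vector $b$, let $K_b=K\cap\prod_i[-b_i,b_i]$. Call $b$ *admissible* if $b_i\ge1/n$ for all $i$ and $b\in O(\log n)\,K$.

*Admissible boxes give good schedules.* Rescale so that the box is $[-1,1]^n$. Then $K_b$ contains a centered cube of side $\Omega(1/\log n)$, so it is prepared. Take $Q_\theta=0$ and $s=1$.

By symmetry, all covariances are diagonal. Projections onto $K_b$ have coordinates in $[-1,1]$, so $x_i\partial_iW_\theta\ge A(x_i^2-|x_i|)$ for a number $A\ge1/4$. Since $\mathbb E\,x_i\partial_iW_\theta=1$, we get $\mathbb E\,x_i^2=O(1)$. This proves (G2). Condition (G3) follows from Lemma 5, together with $\mathbb E|x|^2=O(n)$ at the first level.

*Finding a box that contains almost all the volume.* Start with $b=\mathbf 1/n$. Given an admissible $b$, let $m_i=\mathbb E_{K_b}|x_i|$. Then $m\in K$. Also, $m_i$ is at least $1/(n+1)$ times the extent of $K_b$ in direction $e_i$.

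The variable $|x_i|$ has a decreasing log-concave density, and the noise in Proposition 11 is $o(m_i)$. So with high probability, coordinatewise medians of absolute values over $O(\log n)$ independent runs give estimates $\hat m_i$ within a constant factor of $m_i$.

Put $b_i'=\max(1/n,\ C\hat m_i\log n)$ for a large constant $C$. Then $b'$ is admissible, with a constant independent of $b$. Log-concave variables have exponential tails, so $K_{b'/e}$ contains all but a negligible fraction of $K_b$.

The function $r\mapsto\log\operatorname{vol}K_{e^rb'}$ is concave, by the (B)-theorem for unconditional bodies [7]. It equals $\log\operatorname{vol}K$ at $r=\log n$. Comparing $r=-1$, $0$ and $\log n$, we find
$$\log\frac{\operatorname{vol}K}{\operatorname{vol}K_{b'}}\le\Big(1-\frac1{1+\log n}\Big)\log\frac{\operatorname{vol}K}{\operatorname{vol}K_b}+\text{negligible}.$$
The initial value is at most $n\log n$. After $O(\log^2n)$ rounds it is below $\varepsilon/4$. One more application of Proposition 11 gives the estimate. ∎

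**Proof of Theorem 2.** With polynomially many calls [12, 14], we find coordinates in which, with probability $0.99$, the covariance of $K$ lies between $I/4$ and $I/2$ and its centroid has norm at most $1/100$.

Bizeul and Klartag [1, Cor. 1.7] prove that the gauge of an isotropic convex body has Gaussian mean $O(\log n)$. The same follows for $K$, which contains half of its centered translate. The gauge of $K$ is $O(1)$-Lipschitz, so Gaussian concentration shows that $K$ is prepared.

Smoothing may still increase the covariance, and we use $Q_\theta$ to correct this. Take $s=\lceil k\rceil$. At each endpoint $\theta$ of a segment, let $Q_\theta$ minimize
$$\mathcal G(Q)=\log Z\big((1-\theta)V^{2t}+\theta V^t+\tfrac12x^TQx\big)+\operatorname{tr}Q\qquad\text{over }0\preceq Q\preceq I .$$
This function is convex. Its gradient is $I-\frac12\Sigma$, where $\Sigma=\mathbb E\,xx^T$ under the corresponding measure. For the initial Gaussian, the minimizer is 0.

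*(G1).* Jensen's inequality gives $\mathcal G(Q)\ge\log\operatorname{vol}K-O(k)+\frac12\operatorname{tr}Q$. Lemma 5 gives $\mathcal G(0)\le\log\operatorname{vol}K+O(k)$. Hence $\operatorname{tr}Q_\theta=O(k)$.

*(G3).* Let $Q,Q'$ be the minimizers at the two ends of a segment. Adding their optimality conditions gives $\langle\Sigma'-\Sigma,Q'-Q\rangle\ge0$. With $F=V^t-V^{2t}$, it follows that
$$J=\frac{\mathbb EF-\mathbb E'F}{s}-\tfrac12\langle\Sigma'-\Sigma,Q'-Q\rangle\le\frac{\mathbb EF-\mathbb E'F}{s}.$$
The right side telescopes over the level, and Lemma 5 bounds the sum by $O(k/s)$.

At the first level we also need $\mathbb E|x|^2=O(k)$. The optimality condition in the direction $I-Q$ gives $\operatorname{tr}((I-Q)\Sigma)\le2n$. Lemma 5 gives $\operatorname{tr}(Q\Sigma)\le2\,\mathbb EW_\theta=O(k)$. Adding them proves the bound.

*(G2).* At an endpoint, let $E$ be the eigenspace of $Q$ for the eigenvalue 1. For a unit vector $e\perp E$, a small step from $Q$ in the direction $ee^T$ is feasible, so $e^T\Sigma e\le2$. For a unit vector $e\in E$, the Brascamp–Lieb inequality gives $\operatorname{Var}(e\cdot x)\le1$. So the covariance is at most $3I$.

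Inside a segment, $\mathrm{KL}(\pi_u\Vert\pi_0)\le J=O(1)$. Every centered one-dimensional marginal of $\pi_0$ has a bounded exponential moment. By the entropy inequality, the same linear function has bounded first absolute moment under $\pi_u$. By log-concavity, its variance is bounded as well.

*Cost.* Suppose that $k$ is below a small absolute constant. By Lemma 5, the measure with $Q=0$ is close to uniform in total variation. Its marginals are log-concave, so $\Sigma\preceq2I$, and the minimizer is exactly 0.

There remain $O^*(n)$ minimization problems. All have $t=\Omega(1/(nM))$, and none depends on $\varepsilon$. In each, $\mathcal G$ is $n^{O(1)}$-Lipschitz, and by (7) it is $n^{-O(1)}$-strongly convex. Its gradient can be estimated to inverse-polynomial accuracy by polynomial-time log-concave sampling [18]. The Metropolis filter needs values of $V^t$ only to inverse-polynomial accuracy, and we obtain them by averaging.

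Projected gradient descent therefore finds all the minimizers within $n^{-C}$, with high probability, using polynomially many calls. For a large absolute constant $C$, this error preserves (G1)–(G3). Proposition 11 completes the proof. ∎

## 6 A matching lower bound

**Proof of Theorem 3.** Let $d$ be a large constant and $m$ an integer chosen below. Let $\psi$ be the piecewise linear interpolation of $2-x^2$ at the multiples of $1/m$. Define a block
$$B=\Big\{(x,y):\ x\in[0,1]^d,\ 0\le y\le\sum_i\psi(x_i)\Big\}.$$
Its upper facets correspond to the $m^d$ cells of the grid.

Over each such facet we may erect a pyramid, with apex $1/(4m^2)$ above the center of the facet. A pyramid changes the slopes by at most $1/(2m)$. All slopes of $\psi$ are at most $-1/m$, and they drop by $2/m$ at each breakpoint. So every choice of pyramids gives a convex, down-monotone block. Each pyramid increases the logarithm of its volume by at least some $\kappa=\Theta(m^{-d-2})$.

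Place $\lfloor n/(d+1)\rfloor$ blocks in complementary coordinate subspaces, and unit segments on the remaining axes. Let $K$ be their convex hull. It is down-monotone, and its gauge on the orthant is the sum of the gauges of the parts. Integrating $e^{-\text{gauge}}$ shows that $\operatorname{vol}K$ is a fixed constant times the product of the volumes of the blocks.

There are $N=\Theta(nm^d)$ possible apexes. Include each independently with probability $1/2$. To answer a call, the oracle scans the fixed vertices and all possible apexes in order of decreasing objective value, with a fixed rule for ties. It returns the first point that is present. In expectation, a call inspects at most two apexes not inspected before.

Consider an algorithm making at most $N/100$ calls. With probability at least $24/25$, at least $N/2$ apexes are never inspected. Conditionally on the run, they are still independent and unbiased.

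The output is correct only if $\log\operatorname{vol}K$ lies in a certain interval of length $3\varepsilon$. The sets of uninspected apexes for which this happens contain no chain longer than $1+3\varepsilon/\kappa$. By Erdős' extension of Sperner's theorem, their total probability is
$$O\Big(\frac{1+\varepsilon/\kappa}{\sqrt N}\Big)=O\Big(\frac{1+\varepsilon m^{d+2}}{\sqrt{nm^d}}\Big).$$

Choose $m=\lfloor(c_1n/\varepsilon^2)^{1/(d+4)}\rfloor$, with $c_1$ small enough that this probability is below $1/2$. The algorithm then succeeds with probability less than $3/4$. Finally,
$$N=\Theta\big(n\,(n/\varepsilon^2)^{1-4/(d+4)}\big),$$
which is $\Omega(n^{2-\delta}/\varepsilon^2)$ for large $d$, because $\varepsilon\ge n^{-c}$. ∎
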